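# Complexity of minimising total average cycle stock when order frequencies follow a smooth rule

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Myung and Moon showed that minimising total average cycle stock under a limit on replenishments is NP-hard, but solvable in polynomial time when the permitted order frequencies form an arithmetic sequence. We determine how far this solvable case extends when the frequencies are the values of a function at equally spaced points given in the input. For polynomials of degree $d$, a simple dynamic programme takes time $|I|^{O(d^2)}$, where $|I|$ is the input length. We prove that the order $d^2$ of this exponent is optimal under the exponential time hypothesis. Under the same hypothesis, polynomials are the only smooth, positive, efficiently computable functions with positive derivative for which the problem can be solved in polynomial time to a tolerance given in binary. For non-polynomial rational functions of this kind with rational coefficients, the problem is NP-hard. To obtain the last result, we prove that it is strongly NP-complete to decide whether one multiset of integers has a submultiset that matches a given number of initial power sums of another.

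**KEYWORDS** Inventory; complexity; dynamic programming; power sums

## 1. Introduction

Silver and Moon (1999) studied the choice of reorder intervals for a population of items when only certain intervals may be used and the total number of replenishments is limited. Hsieh (2001) and Billionnet (2003) treated their model as a multiple-choice knapsack problem. We use the following notation:

- $n$ = number of items, each listed separately in the input,
- $N$ = largest permitted number of replenishments per unit time,
- $w_i>0$ = half the value of the demand for item $i$ per unit time,
- $0<Y_0<\dots<Y_{m-1}$ = permitted order frequencies,
- $y_i$ = frequency chosen for item $i$.

The problem is

$$\text{(P1)}\qquad \min \sum_{i=1}^n \frac{w_i}{y_i}\quad\text{subject to}\quad \sum_{i=1}^n y_i\le N,\qquad y_i\in\{Y_0,\dots,Y_{m-1}\}.$$

Myung and Moon (2020) showed that (P1) is NP-hard and that a greedy algorithm solves it when $Y_j$ is a linear function of $j$. We ask which other functions can replace the linear one.

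Additive structure is known to help in related problems. Randolph and Węgrzycki (2024) solved subset sum in polynomial time on sets with bounded doubling constant. Mehiri, Absi, and Suzanne (2026) used power sums as states for lot sizing with capacities given by a polynomial of degree $d$, and obtained a running time whose exponent is quadratic in $d$. Their device also applies to (P1). Lower bounds are harder to obtain. Reductions for general integer programmes, such as those of Knop, Pilipczuk, and Wrochna (2020), store an instance in freely chosen coefficients, whereas a few parameters now determine all the frequencies.

Our first contribution is a lower bound that matches the quadratic exponent. The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT with $k$ variables cannot be solved in time $O(2^{ck})$. Under ETH, the best exponent for polynomial sequences of degree $d$ is $\Theta(d^2)$ as $d$ grows (Theorems 2 and 3).

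Our second contribution is a classification of the rules $Y_j=f(a+j\delta)$, where $a$ and $\delta$ belong to the input. Here $f$ is a fixed smooth, positive, efficiently computable function with positive derivative. Under ETH, the problem can be solved to a binary-encoded tolerance in polynomial time exactly when $f$ is a polynomial (Theorem 4). For rational functions with rational coefficients, the same classification holds for exact solution and needs only P ≠ NP (Corollary 1).

Both contributions rest on a power sum problem, which we prove NP-complete with all data in unary (Theorem 1). The closest earlier results concern moments subset sum. Gandikota, Ghazi, and Grigorescu (2018) proved it hard with $O(\log k/\log\log k)$ moments on $k$ exponentially large numbers. They identified the lack of small explicit Prouhet–Tarry–Escott solutions as the obstacle to going further. Wan and Zhang (2026) reached polynomially many moments over extension fields. They use a pool of correcting elements that vanish in a quotient, and prove only that a correction exists. Our reduction shares this outline, but needs exact equalities between power sums of polynomially bounded integers. Unlike those two problems, ours permits repeated elements.

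## 2. Problem complexity

We consider the following power sum problem (PSP), with all data in unary.

**PSP INSTANCE:** Integers $d\ge2$ and $H\ge1$, and non-negative integer vectors $u=(u_0,\dots,u_H)$ and $v=(v_0,\dots,v_H)$ with $u\ne0$.

**QUESTION:** Is there an integer vector $x$ with $0\le x\le u$ and $\sum_h x_hh^k=\sum_h v_hh^k$ for $k=0,\dots,d-1$?

**Theorem 1.** *PSP is NP-complete.*

For a finitely supported integer vector $z$, write $z[Q]=\sum_h z_hQ(h)$. Call $z$ *null* if $z[Q]=0$ for every polynomial $Q$ of degree less than $d$. Thus PSP asks whether $x-v$ can be null. We write $\|t\|$ for the distance from $t$ to the nearest integer, and $|z|_1,|z|_2$ for the usual norms. A rational number is *$p$-integral* if the prime $p$ does not divide its reduced denominator.

### 2.1. The form of the reductions

Take a 3-SAT formula in which each variable occurs at most four times (Tovey, 1984). Introduce a binary unknown for each literal, and require opposite literals to sum to 1. For each clause, require its three literals and two new binary unknowns to sum to 3. This gives a system

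$$A\xi=b,\qquad \xi\text{ binary},\tag{1}$$

with $\ell$ rows, say. The 0–1 matrix $A$ has at most five ones in each row and column, and the entries of $A\xi-b$ always lie in $[-3,3]$. Deciding (1) is NP-complete. Under ETH, the sparsification lemma (Impagliazzo, Paturi, & Zane, 2001) gives $c_0>0$ such that (1) cannot be decided in time $O(2^{c_0\ell})$. Knop et al. (2020) start from a similar system.

Each row shares a column with at most 20 others. We can therefore divide the rows into 21 *blocks*, possibly empty, so that no column has two ones in the same block. Blocks may be subdivided further.

We use primes to separate constraints, as Wojtczak (2018) did for rational subset sum. Block $i$ receives its own prime $p_i$ and a power $p_i^*$ of that prime. Row $j$ receives an integer label $\lambda_j$. By the Chinese remainder theorem, choose non-negative integers $\alpha_j$ for the rows and $\beta_\kappa$ for the columns such that, for each $i$:

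- $\alpha_j\equiv\lambda_j\pmod{p_i^*}$ if row $j$ is in block $i$, and $p_i\mid\alpha_j$ otherwise;
- $\beta_\kappa\equiv\lambda_j\pmod{p_i^*}$ if column $\kappa$ has a one in row $j$ of block $i$, and $p_i\mid\beta_\kappa$ if it has none in that block.

Given a finite set $S$ of non-negative integers and a positive integer $U$, put

$$u=\sum_\kappa \mathbf 1_{\beta_\kappa}+2U\mathbf 1_S,\qquad v=\sum_j b_j\mathbf 1_{\alpha_j}+U\mathbf 1_S,$$

where $\mathbf 1$ denotes an indicator vector. Let $H$ be the largest index used. The vectors $x-v$ with $0\le x\le u$ are exactly the vectors $r(\xi)-z$, where

$$r(\xi)=\sum_\kappa\xi_\kappa\mathbf 1_{\beta_\kappa}-\sum_jb_j\mathbf 1_{\alpha_j},$$

$\xi$ is binary, and $z$ is an integer vector supported on $S$ with entries in $[-U,U]$. Note that $|r(\xi)|_1\le8\ell$.

Suppose that a function $\varphi$, with values in an abelian group, depends only on $h \bmod p_i^*$ and vanishes on multiples of $p_i$. Then

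$$r(\xi)[\varphi]=\sum_{j\text{ in block }i}(A\xi-b)_j\,\varphi(\lambda_j).\tag{2}$$

The main difficulty is to show that a polynomially bounded $U$ suffices when $d$ is large.

### 2.2. Existence of small corrections

We use the following theorem of Håstad (1988). Let $\Lambda$ be a lattice of rank $k$ and let $z$ lie in its span. If $\|\langle\omega,z\rangle\|\le C|\omega|_2$ for every $\omega$ in the dual lattice, then $z$ is within distance $(6k^2+1)C$ of $\Lambda$.

**Lemma 1.** *Let $|S|>d$, and let $r$ be a finitely supported integer vector. Suppose that $\|r[Q]\|\le C\max_{h\in S}\|Q(h)\|$ for every real polynomial $Q$ of degree less than $d$. Then $r-z$ is null for some $z\in\mathbb Z^S$ with $|z|_2\le8|S|^2C$.*

**Proof.** The vectors $(1,h,\dots,h^{d-1})$, $h\in S$, generate a full-rank lattice. Its dual consists of the polynomials that are integer on $S$, and for these $r[Q]$ is an integer. Hence $r-z^0$ is null for some $z^0\in\mathbb Z^S$.

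Let $W\subset\mathbb R^S$ consist of the restrictions of polynomials of degree less than $d$. Write $z^0=z'+z''$ with $z'\in W^\perp$ and $z''=Q_0|_S\in W$. Then $r[Q_0]=|z''|_2^2$. Applying the hypothesis to a small positive multiple of $Q_0$ gives $|z''|_2\le C$.

The lattice $\Lambda=\mathbb Z^S\cap W^\perp$ spans $W^\perp$, and its dual is the orthogonal projection of $\mathbb Z^S$. A dual vector thus has the form $\omega=a-Q|_S$ with $a\in\mathbb Z^S$. Since $\langle\omega,z'\rangle=\langle a,z^0\rangle-r[Q]$, we have

$$\|\langle\omega,z'\rangle\|=\|r[Q]\|\le C|\omega|_2.$$

By Håstad's theorem, some point of $\Lambda$ is within $(6|S|^2+1)C$ of $z'$. Subtracting this point from $z^0$ gives $z$. □

We must therefore describe the polynomials that are nearly integer on $S$. A *quasi-polynomial* is a function $F(t)=\sum_\zeta F_\zeta(t)\zeta^t$ on $\mathbb Z$, where $\zeta$ runs over finitely many roots of unity and the *components* $F_\zeta$ are polynomials. If all these roots satisfy $\zeta^M=1$, then $F$ agrees with a polynomial $\pi_c$ on each class $c$ modulo $M$, and

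$$F_\zeta=\frac1M\sum_{c=0}^{M-1}\zeta^{-c}\pi_c.\tag{3}$$

In particular, if $F$ has rational values, conjugate roots have components of equal degree.

For each non-zero component, let $\mu_\zeta=1+\deg F_\zeta$ and let $c_\zeta$ be its leading coefficient. The *rank* of $F$ is $R=\sum\mu_\zeta$. The Hankel determinant $\Delta(F)=\det(F(a+b))_{0\le a,b<R}$ satisfies the classical identity

$$\Delta(F)=\pm\prod_\zeta\big(c_\zeta(\mu_\zeta-1)!\,\zeta^{\mu_\zeta-1}\big)^{\mu_\zeta}\prod_{\{\zeta,\zeta'\}}(\zeta-\zeta')^{2\mu_\zeta\mu_{\zeta'}}\ne0,\tag{4}$$

where the second product is over pairs of distinct roots. To see this, expand $F$ in the functions $\binom ti\zeta^{t-i}$. Vandermonde's convolution then factorises the matrix as $VCV^{\mathsf T}$, where $V$ is the confluent Vandermonde matrix and $C$ is block diagonal with anti-triangular blocks.

The next two proofs use several classical ideas. One is the pigeonhole construction of equal power sums (see Borwein & Ingalls, 1994). Another is Pisot's use of recurrences and Hankel determinants for nearly integer sequences (see Salem, 1963). A third is the comparison of real and $p$-adic sizes of such determinants (Dwork, 1960). The appearance of roots of unity is related to the forced cyclotomic factors studied by Bombieri and Vaaler (1987).

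**Lemma 2.** *Let $d\ge10$, $D=d^3$ and $0\le\varepsilon<1/D$, and let $L\ge4D^{11}$ be an integer. Let $Q$ be a real polynomial of degree less than $d$ with $\|Q(t)\|\le\varepsilon$ for $t=0,\dots,L$. Then there is a quasi-polynomial $e$ such that $Q-e$ is integer on $\mathbb Z$ and:*

*(a) $e_\zeta\ne0$ only if $\zeta$ has order less than $D$;*

*(b) $\deg e_1\le1.1d$, and $\deg e_\zeta\le0.6d$ for $\zeta\ne1$;*

*(c) $\sum_\zeta|e_\zeta(t)|\le2D\varepsilon$ for all real $t\in[0,L]$.*

**Proof.** (a) The $2^D$ subsets of $\{0,\dots,D-1\}$ have at most $\prod_{k=1}^d(D^k+1)\le D^{d^2}<2^D$ different vectors of power sums of orders $0,\dots,d-1$. Subtracting the indicators of two subsets with the same vector, and shifting, gives a null vector $\chi$ with entries $0,\pm1$ and $\chi_0\ne0$. The polynomial $\chi(X)=\sum_i\chi_iX^i$ has degree less than $D$.

For $0\le t\le L$, let $e(t)$ be $Q(t)$ minus its nearest integer. For $a=1,\dots,D$,

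$$\sum_i\chi_i\,e(t+ai)=0\tag{5}$$

whenever all the arguments lie in $[0,L]$, because the sum is an integer of absolute value at most $D\varepsilon<1$.

Extend $e$ to $\mathbb Z$ by the recurrence (5) with $a=1$. The sequence $F=Q-e$ satisfies the same recurrence. Its extreme coefficients are $\pm1$, so $F$ is integer everywhere. For each $a$, the left side of (5) also satisfies this recurrence and has $D$ consecutive zeros. Hence (5) holds for all $t$.

Solving the recurrence gives $e(t)=\sum e_\zeta(t)\zeta^t$ over the roots of $\chi$. If $e_\zeta\ne0$, comparing leading coefficients in (5) gives $\chi(\zeta^a)=0$ for $a=1,\dots,D$. Two of these powers coincide, which proves (a). Both $e$ and $F$ have rank less than $D$.

(b) Adding an integer polynomial of degree less than $d$ to both $Q$ and $F$ leaves $e$ unchanged. We may therefore assume that the coefficients of $Q$ lie in $[0,2)$ and that $F_1=Q-e_1$ has a non-zero coefficient of $t^{d-1}$. Let $\mu_\zeta$ refer to $F$, so that $\mu_1\ge d$.

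Take a prime $q\in[D^{10},2D^{10}]$ and put $F^*(t)=F(qt)$. The map $\zeta\mapsto\zeta^q$ permutes conjugate roots, so it preserves the numbers $\mu_\zeta$. Each leading coefficient is multiplied by $q^{\mu_\zeta-1}$. Since $\Delta(F)$ is a non-zero integer, (4) gives

$$|\Delta(F^*)|\ge q^{\sum\mu_\zeta(\mu_\zeta-1)}.$$

The matrix defining $\Delta(F^*)$ is the difference of $(Q(qa+qb))$ and $(e(qa+qb))$. The first has rank at most $d$ and columns of length at most $D(2Dq)^d$. The second has columns of length at most 1, because $2Dq\le L$. Expand the determinant multilinearly in its columns. Terms using more than $d$ columns of the first matrix vanish, and at most $D^d$ terms remain. Hadamard's inequality gives

$$|\Delta(F^*)|\le D^{2d}(2Dq)^{d^2}\le q^{1.2d^2}.$$

Thus $\sum\mu_\zeta(\mu_\zeta-1)\le1.2d^2$. The term for $\zeta=1$ is at least $0.9d^2$. Hence $\deg F_1\le\sqrt{1.2}\,d$ and $\deg F_\zeta\le\sqrt{0.3}\,d$ for $\zeta\ne1$, which proves (b).

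(c) Let $K$ be the maximum of $|e_\zeta(t)|$ over all $\zeta$ and all real $t\in[0,L]$, attained at $(\zeta_0,t_0)$. Markov's inequality gives $|e_\zeta'|\le2D^2K/L$ on $[0,L]$. Average $e(t)\zeta_0^{-t}$ over $2D^3$ consecutive integers of $[0,L]$ within distance $2D^3$ of $t_0$. Replacing every $e_\zeta(t)$ by $e_\zeta(t_0)$ changes the average by at most $4D^6K/L\le K/4$.

For $\zeta\ne\zeta_0$, part (a) gives $|1-\zeta/\zeta_0|\ge4/D^2$, so the average of $(\zeta/\zeta_0)^t$ has modulus at most $1/(4D)$. These roots together contribute at most $K/4$. Therefore $\varepsilon\ge K/2$, and (c) follows. □

We now fix the parameters for Theorem 1. Put $d=10\ell$, $s=9\ell$ and $D=d^3$. Let $p_1,\dots,p_{21}$ be the smallest primes above $D$, let $P$ be their product, and put $L=P^4$. Let $\Sigma$ consist of the integers $\sigma\in[0,P)$ whose residue modulo every $p_i$ lies in $\{0,\dots,s-1\}$. Set

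$$S=\{\sigma+Pt:\sigma\in\Sigma,\ t=0,\dots,L\}.$$

**Lemma 3.** *Let $Q$ be a real polynomial of degree less than $d$ with $\varepsilon=\max_{h\in S}\|Q(h)\|\le P^{-3}$. Then there is a function $F:\mathbb Z\to\mathbb Q$ such that:*

*(a) $|Q(h)-F(h)|\le2D\varepsilon$ for $P\le h\le PL$;*

*(b) $F(h)$ is $q$-integral for every $h$ and every prime $q\nmid P$;*

*(c) for each prime $p\mid P$, $F(h)$ is $p$-integral if $p\mid h$, and $F(h)-F(h')$ is $p$-integral if $h\equiv h'\pmod p$.*

**Proof.** We construct a function $F^\sigma$ for each $\sigma\in\Sigma$ and show that all these functions coincide.

*One progression.* Put $M=D!$ and let $P'$ be an inverse of $P$ modulo $M$. Apply Lemma 2 to $Q(\sigma+Pt)$ and define

$$F^\sigma(h)=Q(h)-\sum_\zeta e_\zeta\Big(\frac{h-\sigma}P\Big)\zeta^{P'(h-\sigma)}.$$

This quasi-polynomial satisfies (a) and is integer on $\sigma+P\mathbb Z$. Its roots have order less than $D$. Moreover, $\deg F_1^\sigma<2s$, and $\deg F^\sigma_\zeta<s$ for $\zeta\ne1$.

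Let $\pi_c$ be its polynomial on the class $c$ modulo $M$. Choose $h_c\equiv c\pmod M$ with $h_c\equiv\sigma\pmod P$. Since $\pi_c$ is integer on $h_c+MP\mathbb Z$, it is an integer combination of the polynomials

$$\binom{(X-h_c)/(MP)}k,\qquad k<D.$$

Binomial coefficients of $q$-integral numbers are $q$-integral, so $F^\sigma$ satisfies (b). If $p\mid P$ and $a\equiv\sigma\pmod p$, then $\pi_c(a+pT)$ has $p$-integral coefficients, because $p>D$. In particular, $F^\sigma(h)$ is $p$-integral when $h\equiv\sigma\pmod p$.

Fix $p\mid P$. Extend the $p$-adic valuation to a valuation $\nu$ on the field of $M$th roots of unity, with $\nu(p)=1$. Call a polynomial *integral* if all its coefficients have $\nu\ge0$. By (3),

$$F^\sigma_\zeta(a+pT)\text{ is integral whenever }a\equiv\sigma\pmod p.\tag{6}$$

We need the following observation.

(∗) *Suppose that $\psi(a+pT)$ is integral for $a=0,\dots,s-1$. If $\deg\psi<s$, then $\psi$ is integral. If $\deg\psi<2s$, then $p\psi$ is integral.*

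For $\psi\ne0$, divide $\psi$ by a coefficient of least valuation $-\omega$, obtaining $\psi_0$. Then $\nu(\psi_0(a))\ge\omega$ and $\nu(\psi_0'(a))\ge\omega-1$. The reduction of $\psi_0$ to the residue field is non-zero. It has $s$ distinct roots if $\omega>0$, and these are multiple roots if $\omega>1$. This proves (∗).

*Comparison of progressions.* Take $\sigma_0,\dots,\sigma_{s-1}\in\Sigma$ that are congruent modulo $P/p$ and satisfy $\sigma_a\equiv a\pmod p$. Write $F^a$ for $F^{\sigma_a}$, and suppose that these functions are not all equal. For each $\zeta$ at which their components differ, put

$$\mu_\zeta=1+\max_a\deg(F^a_\zeta-F^0_\zeta).$$

There are fewer than $D^2$ such roots. A product of fewer than $D^2$ non-zero linear forms cannot vanish on all of $\{0,\dots,D^2\}^s$. Hence there are integers $0\le k_a\le D^2$ such that

$$G=\sum_ak_a(F^a-F^0)$$

has $\deg G_\zeta=\mu_\zeta-1$ at each of these roots. Its rank $R$ satisfies $1\le R\le D^3$, and $|G(h)|\le D^4\varepsilon$ for $P\le h\le PL$.

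We claim that $p^{2\mu}G_\zeta$ is integral, where $\mu=\mu_\zeta$. The $\mu$th derivative $\psi$ of $F^a_\zeta$ does not depend on $a$. By (6), $p^\mu\psi(a+pT)$ is integral for every $a<s$, so $p^{\mu+1}\psi$ is integral by (∗). Let $\Psi$ be the $\mu$-fold antiderivative of $\psi$ with no terms of degree below $\mu$. Since $\deg\Psi<p$, the polynomial $p^{\mu+1}\Psi$ is also integral. Now $E^a=F^a_\zeta-\Psi$ has degree less than $\mu$, and $p^{\mu+1}E^a(a+pT)$ is integral. Substituting $T=(X-a)/p$ shows that $p^{2\mu}E^a$ is integral. The claim follows from $G_\zeta=\sum_ak_a(E^a-E^0)$.

Put $G^*(t)=G(\sigma_0+P+Pp^3t)$. Its values are integral at every prime other than $p$. Since $Pp^3$ is coprime to $M$, distinct roots of $G$ give distinct roots of $G^*$, and the rank is still $R$. Since $\nu(Pp^3)=4$, each leading coefficient of $G^*$ has valuation at least

$$-2\mu_\zeta+4(\mu_\zeta-1)\ge-2.$$

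By (4), $p^{2R}\Delta(G^*)$ is a non-zero integer. However, every entry of this determinant is a value of $G$ on $[P,PL]$, so Hadamard's inequality gives

$$|p^{2R}\Delta(G^*)|\le\big(p^2\sqrt R\,D^4\varepsilon\big)^R<1.$$

This contradiction shows that the $F^a$ are equal. Any two elements of $\Sigma$ are connected by changing one residue at a time, so all the $F^\sigma$ equal one function $F$.

*Proof of (c).* Now (6) holds for $F$ and every $a<s$. By (∗), $pF_1$ and all $F_\zeta$ with $\zeta\ne1$ are integral. This gives the assertion about $F(h)-F(h')$. The assertion for $p\mid h$ follows by taking $\sigma=0$. □

**Proof of Theorem 1.** Membership in NP is clear. In the construction of Section 2.1, take $p_i^*=p_i$, and give the rows of each block distinct labels in $\{s,\dots,d-1\}$. Choose all $\alpha_j,\beta_\kappa$ in $[P,2P)$, and put $U=8|S|^2P^3$. By Bertrand's postulate, $P=O(D^{21})$, so the unary instance can be built in polynomial time.

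Suppose that $r(\xi)-z$ is null, with $z\in\mathbb Z^S$. For a row $j$ of block $i$, interpolate a polynomial $\varphi$ modulo $p_i$, of degree less than $d$, that is 1 at $\lambda_j$ and 0 at the other points of $\{0,\dots,d-1\}$. It vanishes on $S$, so (2) gives $p_i\mid(A\xi-b)_j$. Hence $A\xi=b$.

Conversely, suppose that $A\xi=b$, and put $r=r(\xi)$. Let $Q$ have degree less than $d$, and put $\varepsilon=\max_S\|Q\|$. If $\varepsilon\le P^{-3}$, take $F$ from Lemma 3. Applying (2) to $F$ modulo the $p_i$-integral numbers shows that $r[F]$ is $p_i$-integral for every $i$. By Lemma 3(b), it is an integer. Therefore

$$\|r[Q]\|\le16\ell D\varepsilon\le P^3\varepsilon.$$

The bound $\|r[Q]\|\le P^3\varepsilon$ is trivial when $\varepsilon>P^{-3}$. Lemma 1 now supplies a correction $z$ with entries in $[-U,U]$. □

### 2.3. From power sums to cycle stock

Given $u,v$ and frequencies $0<Y_0<\dots<Y_{H+1}$, create $u_h$ items of weight $Y_hY_{h+1}$ for each $h$. Put $g_h=Y_{h+1}-Y_h$ and

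$$N_0=\sum_h(u_hY_h+v_hg_h),\qquad Z_0=\sum_h(u_hY_{h+1}-v_hg_h),\qquad \gamma=\frac{\min_hg_h^2}{Y_{H+1}}.$$

Call an assignment *$\theta$-good* if $\sum y_i\le N_0+\theta$ and $\sum w_i/y_i\le Z_0+\theta$.

**Lemma 4.** *If $0\le2\theta<\gamma$, a $\theta$-good assignment exists if and only if some integer vector $0\le x\le u$ satisfies $|\sum_h(x_h-v_h)g_h|\le\theta$.*

**Proof.** We have

$$\frac{Y_hY_{h+1}}y+y=Y_h+Y_{h+1}+\frac{(y-Y_h)(y-Y_{h+1})}y.$$

The last term is zero at $Y_h$ and $Y_{h+1}$, and is at least $\gamma$ at every other permitted frequency. In a $\theta$-good assignment these terms sum to at most $2\theta$, so every item of type $h$ uses $Y_h$ or $Y_{h+1}$. If $x_h$ of them use $Y_{h+1}$ and the rest use $Y_h$, the total frequency is $N_0+\sum(x_h-v_h)g_h$ and the cost is $Z_0-\sum(x_h-v_h)g_h$. Both directions follow. □

## 3. Polynomial time solvable case

Say that the frequencies have *order $d$* if $Y_j$ is a polynomial in $j$ of degree at most $d$. Order 1 is the case of Myung and Moon (2020). If item $i$ receives $Y_{j_i}$, the total frequency of a given set of items depends only on the *state* $(\sum j_i,\sum j_i^2,\dots,\sum j_i^d)$. This is the observation used by Mehiri et al. (2026) for lot sizing.

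**Algorithm PowerSum**

(Step 1) Start with the empty assignment and the zero state.

(Step 2) For $i=1,\dots,n$, extend each stored assignment by each frequency for item $i$. For each resulting state, keep one assignment of least cost.

(Step 3) Return a cheapest stored assignment with total frequency at most $N$, or report that none exists.

**Theorem 2.** *For frequencies of fixed order $d$, PowerSum solves (P1) in $O(n^{d+1}m^{d(d+1)/2+1})$ arithmetic operations.*

**Proof.** Assignments of the first $i$ items with the same state have the same feasible extensions, so Step 2 preserves an optimum. The $k$th coordinate of a state takes at most $nm^k$ values. There are $n$ stages, and each state has $m$ extensions. □

The quadratic growth of this exponent is necessary under ETH.

**Theorem 3.** *Assume ETH. There is $c>0$ such that, for every sufficiently large fixed $d$, neither of the following can be solved in time $O(|I|^{cd^2})$, where $|I|$ is the input length: PSP with this value of $d$, and (P1) with integer data and frequencies of order $d$.*

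**Proof.** By rounding $d$ down and decreasing $c$, it is enough for (P1) to treat multiples of 4. For PSP we keep $d$ itself, so we give one construction for every fixed $d\ge84$. Put $\rho=\lfloor d/4\rfloor$ and $\tau=\lceil\ell/\rho^3\rceil$. We may assume that $\ell$ is so large that $4^\tau>3\rho\tau+d$.

Subdivide the blocks of (1) into at most $\rho+21\le2\rho$ blocks, each with at most $\rho^2\tau$ rows. Give them the smallest primes above $4^\tau$. These are at most $4^{\tau+\rho}$ by Bertrand's postulate. Let $P$ be their product, and put $p_i^*=p_i^d$.

Index the rows of a block with prime $p$ by distinct pairs $(a,t)$ with $1\le a\le\rho$ and $0\le t<\rho\tau$. Use the labels

$$\lambda_{a,t}=a+p^{2\rho}4^t.$$

A column meets at most five blocks, so all $\alpha_j,\beta_\kappa$ can be chosen in $[0,PL)$, where $L=4^{5d(\tau+\rho)}$. Set

$$S=\{0,P,2P,\dots,dLP\},\qquad U=2(2d)^{d^2}(8\ell+L).$$

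*From PSP to (1).* Suppose that $r(\xi)-z$ is null, with $z\in\mathbb Z^S$. Fix a block with prime $p$. Let $e_{a,t}\in[-3,3]$ be its entries of $A\xi-b$, with zero for unused pairs. Put $V_a=\sum_te_{a,t}$ and $W_a=\sum_te_{a,t}4^t$.

For $3\rho\le k<4\rho$, the function $h^k\bmod p^{3\rho}$ vanishes on multiples of $p$, and hence on $S$. By (2) and the binomial theorem,

$$\sum_aa^kV_a+kp^{2\rho}\sum_aa^{k-1}W_a\equiv0\pmod{p^{3\rho}}.\tag{7}$$

Since $p>d$, the numbers $k$ and the $\rho\times\rho$ matrices $(a^k)$ and $(a^{k-1})$ are invertible modulo every power of $p$. Thus $p\mid V_a$, and $|V_a|\le3\rho\tau<p$ forces $V_a=0$. Now (7) gives $p^\rho\mid W_a$, and $|W_a|<4^{\rho\tau}<p^\rho$ forces $W_a=0$. The first non-zero $e_{a,t}$ in $W_a$, if there were one, would be divisible by 4. Hence $A\xi=b$.

*From (1) to PSP.* Suppose that $A\xi=b$, and put $B_k(h)=\binom{h/P}k$ for $k<d$. These values are $q$-integral for every prime $q\nmid P$. For $p\mid P$, the class of $B_k(h)$ modulo the $p$-integral numbers depends only on $h\bmod p^d$ and is zero when $p\mid h$. By (2), every $r(\xi)[B_k]$ is an integer.

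We cancel these integers in turn, using products of the kind that occur in Prouhet's construction (see Borwein & Ingalls, 1994). For $0\le j\le k<d$, let $\omega_{k,j}$ be the vector whose entry at $Pt$ is the coefficient of $X^t$ in

$$(X^L-1)^j(X-1)^{k-j}.$$

It is supported on $S$, and $|\omega_{k,j}|_1\le2^k$. Expansion at $X=1$ gives $\omega_{k,j}[B_i]=0$ for $i<k$ and $\omega_{k,j}[B_k]=L^j$.

Start with $r^0=r(\xi)$. Suppose that $r^k-r^0\in\mathbb Z^S$ and that $r^k[B_i]=0$ for $i<k$. Then $r^k[B_k]$ is an integer of absolute value at most $(dL)^k|r^k|_1$. Write it as $\sum_{j=0}^kn_jL^j$, with integers $0\le n_j<L$ for $j<k$ and $|n_k|\le d^k|r^k|_1+1$. Put

$$r^{k+1}=r^k-\sum_{j=0}^kn_j\omega_{k,j}.$$

This vector annihilates $B_0,\dots,B_k$, and $|r^{k+1}|_1+L\le(2d)^d(|r^k|_1+L)$. Thus $r^d$ is null, and $z=r^0-r^d$ has entries in $[-U,U]$.

*From PSP to (P1).* Put $B=1+(|u|_1+|v|_1)H^d$, $Y_0=1$ and

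$$Y_{h+1}-Y_h=g_h=\sum_{k=0}^{d-1}B^kh^k.$$

These frequencies are increasing integers of order $d$. For $0\le x\le u$ and $k<d$, we have $|\sum_h(x_h-v_h)h^k|<B$. Hence $\sum(x_h-v_h)g_h=0$ exactly when $x-v$ is null. By Lemma 4 with $\theta=0$, the PSP answer is yes exactly when (P1), with $N=N_0$, has a feasible solution of cost at most $Z_0$.

*Size.* For fixed $d$, we have $P=O(4^{2\rho\tau})$ and $L=O(4^{5d\tau})$. Hence there is an absolute constant $c_1$ such that, once $\ell$ is large in terms of $d$, both instances can be written in time $2^{c_1\ell/d^2}$. Take $c=c_0/c_1$ and $d^2\ge c_1/c_0$. An algorithm with running time $O(|I|^{cd^2})$ would decide (1) in time $O(2^{c_0\ell})$, contrary to ETH. □

## 4. Other rules for the frequencies

A *rule* is an infinitely differentiable function $f$ on $[0,1]$ with $f>0$ and $f'>0$. We also require that its value at a rational point can be computed to within $2^{-k}$ in time polynomial in $k$ and the length of the point.

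Let $(\mathrm{P1}_f)$ be (P1) with rational $w_i,N$ and with

$$Y_j=f(a+j\delta),\qquad j=0,\dots,m-1.$$

The input includes $m$ in unary and rationals $a\ge0$, $\delta>0$ with $a+(m-1)\delta\le1$. Because the frequencies may be irrational, it also includes a rational tolerance $\eta>0$ in binary. For a feasible instance, an algorithm must return an assignment whose total frequency is at most $N+\eta$ and whose cost is at most the optimum plus $\eta$.

A *$d$-certificate* for $f$ consists of a positive integer $E$ and a rational $a\in[0,1-1/E]$ such that:

- $|f^{(k)}(a)|\ge k!/E$ for $1\le k\le d$;
- throughout $[0,1]$, $f\ge1/E$, $f'\ge1/E$ and $|f^{(k)}|\le E$ for $0\le k\le d+1$.

**Theorem 4.** *Let $f$ be a fixed rule.*

*(i) If $f$ is a polynomial, $(\mathrm{P1}_f)$ can be solved in polynomial time.*

*(ii) If $f$ is not a polynomial, $(\mathrm{P1}_f)$ cannot be solved in polynomial time unless ETH fails.*

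*(iii) If a $d$-certificate can be computed for every $d$ in time polynomial in $d$, then $(\mathrm{P1}_f)$ is NP-hard.*

**Proof.** (i) Run PowerSum with every $Y_j$ and $w_i/Y_j$ approximated to within $\eta/(4n)$, and with limit $N+\eta/2$. Assignments with the same state have the same true total frequency. The state of an optimal assignment therefore passes the test in Step 3, and the output meets both tolerances.

For (ii) and (iii), take a PSP instance and a $d$-certificate $(E,a)$. Put

$$\Gamma=2(|u|_1+|v|_1)E(H+1)^{d+1},\qquad\delta=\frac1{100\Gamma E^3},\qquad\theta=\Gamma\delta^{d+1}.$$

Use the items of Section 2.3 with $Y_j=f(a+j\delta)$ for $j=0,\dots,H+1$. All these points lie in $[0,1]$, and $\gamma\ge\delta^2/E^3\ge100\theta$.

For $0\le x\le u$, put $z=x-v$ and $M_k=\sum_hz_h((h+1)^k-h^k)$. The integers $M_1,\dots,M_d$ all vanish exactly when $z$ is null. For $1\le k\le d$, Taylor's theorem gives

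$$\Big|\sum_hz_hg_h-\sum_{i=1}^k\frac{f^{(i)}(a)}{i!}\delta^iM_i\Big|\le\Gamma\delta^{k+1}.$$

If $z$ is null, then $|\sum z_hg_h|\le\theta$. Otherwise, taking the least $k$ with $M_k\ne0$ gives

$$\Big|\sum_hz_hg_h\Big|\ge\delta^k\Big(\frac1E-\Gamma\delta\Big)\ge99\theta.$$

By Lemma 4, a yes-instance has a $\theta$-good assignment, whereas a no-instance has no $40\theta$-good assignment.

Round the weights to positive rationals so that the cost of every assignment changes by at most $\theta$. Choose a rational $N\in[N_0+\theta,N_0+2\theta]$, and set $\eta=\theta$. For a yes-instance, an algorithm for $(\mathrm{P1}_f)$ must return an assignment that is $4\theta$-good for the original weights. For a no-instance, it cannot return one that is $40\theta$-good. Evaluating its output to within $\theta$ therefore decides PSP.

Under the hypothesis of (iii), this reduction takes polynomial time, and Theorem 1 applies.

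For (ii), fix $d$. Since $f$ is not a polynomial, $f^{(d)}$ has no zero on some open interval. By Rolle's theorem, each lower derivative has finitely many zeros there. Hence a $d$-certificate exists, and it can be built into the reduction as a constant. For a PSP instance of length $T$, all numbers then have $O(\log T)$ bits, and the reduction takes time $O(T^2)$. A polynomial time algorithm for $(\mathrm{P1}_f)$ would thus solve PSP for every fixed $d$ with an exponent independent of $d$. Under ETH this contradicts Theorem 3. □

**Corollary 1.** *Let the rule $f$ be a rational function with rational coefficients. Then $(\mathrm{P1}_f)$ can be solved exactly in polynomial time if $f$ is a polynomial, and is NP-hard otherwise. It is also NP-hard for the rules $e^x$, $\sqrt{1+x}$ and $\log(2+x)$.*

**Proof.** The polynomial case is Theorem 2. Otherwise, write $f=A_0/B$ with integer polynomials, where $B$ has no zero on $[0,1]$. Then $f^{(k)}=A_k/B^{k+1}$, where

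$$A_{k+1}=A_k'B-(k+1)A_kB'.$$

No $A_k$ is zero, since $f$ is not a polynomial. For $k\le d+1$, these polynomials have degree $O(d)$ and coefficients of $O(d\log d)$ bits. One of the first $O(d^2)$ points $1/2,1/3,\dots$ is therefore a root of none of $A_1,\dots,A_d$. The corresponding derivatives at that point are non-zero rationals of polynomial length. Since $|B|$, $f$ and $f'$ are bounded away from zero, a suitable $E$ can be computed in polynomial time.

For the three remaining rules, take $a=0$ and $E=4^d(d+1)!$. □

## 5. Conclusions

The arithmetic case of Myung and Moon (2020) extends to polynomial sequences of every fixed degree. Under ETH, it extends to no other rule in the sense of Section 4, and the exponent for degree $d$ must grow quadratically. For rational rules with rational coefficients, the same boundary separates polynomial time from NP-hardness.

These lower bounds concern exact or high-precision solution, and the hard frequency sets of Section 4 are very finely spaced. They do not rule out efficient approximation. We have not determined the constant in the exponent $\Theta(d^2)$ or the best running times for small degrees.
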